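# The Sharp Step-Size Tolerance of an Inertial Viscosity Projection Method for Variational Inequality and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial viscosity method of Singh and Chandok takes one projected step, applies a nonexpansive mapping, and adapts its step size by a secant rule with tolerance $\nu$. Its convergence theorem still requires an initial step size below twice the constant of inverse strong monotonicity. We determine when this requirement can be dropped. Let the cost operator be the Lipschitz gradient of a convex function. Let the mappings be $\alpha$-averaged and converge pointwise to a mapping whose fixed points are their common fixed points. Under the usual conditions on the other parameters, the method converges strongly on all solvable problems of this kind, from every initial step size, if and only if $\nu\le\nu_*(\alpha)$. The explicit threshold $\nu_*$ equals $1/2$ for nonexpansive mappings, $((\sqrt5-1)/2)^{1/2}$ for firmly nonexpansive mappings, and $\sqrt2$ for the identity. Its formula changes at $\alpha=\cos(\pi/5)$. Above it, the method has attracting cycles in $\mathbb R^3$. For inverse strongly monotone operators that are $\sigma$-angle-bounded, $\sigma\ge1/4$, and nonexpansive mappings, the threshold is $1/(2\sigma)$. For general inverse strongly monotone operators, no positive tolerance suffices.

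## 1. Introduction

Variational inequalities give a common language for constrained optimization and equilibrium models. Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and let $K:H\to H$. We write $VI(C,K)$ for the set of points $a\in C$ satisfying

$$\langle Ka,b-a\rangle\ge0\qquad(b\in C).\tag{1}$$

If $K$ is only monotone and Lipschitz, a plain projected step may diverge. Korpelevich [2] and Tseng [3] repaired this by adding a correction step. If $K$ is $\tau$-inverse strongly monotone, step sizes below $2\tau$ need no correction. Takahashi and Toyoda [4] used this fact to find solutions of (1) that are also fixed points of a nonexpansive mapping. The viscosity techniques of Moudafi [5] and of Marino and Xu [6] make such schemes strongly convergent.

To avoid estimating the constants of $K$, Thong and Hieu [7] and Tan et al. [8] equipped corrected methods with the rule

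$$\kappa_{n+1}=\min\left\{\frac{\nu\|c_n-b_n\|}{\|Kc_n-Kb_n\|},\ \kappa_n\right\},\qquad b_n=P_C(c_n-\kappa_nKc_n).\tag{2}$$

In 2024, Singh and Chandok [1] combined (2) with an *uncorrected* step, inertia, viscosity, and a family of nonexpansive mappings $U_n$. They assume $\kappa_1<2\tau$, so the user must still know a bound for $\tau$. This raises a question: **for which tolerances $\nu$ does the rule make that assumption unnecessary?**

The closest results concern minimization without the mappings $U_n$. Bello Cruz and Nghia [9] analyzed the corresponding line search for tolerances below $1/2$, and Salzo [10] extended the range to tolerances below $1$. Malitsky and Mishchenko [11] obtained adaptive methods without line search by placing function values in the Lyapunov function. Latafat et al. [12] generalized their estimates. With $r=1$, the framework of [12] permits an unchanged step whenever the squared product of the step and the secant slope is at most $2-1/q$, where $q>1$ is a free parameter. Thus the sufficiency of $\nu<\sqrt2$ for the plain projected gradient method is implicit there. Further rules appear in [13, 14].

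These results do not cover a mapping applied between two gradient steps, since such a mapping can undo the decrease of the objective. We compute exactly how much tolerance it costs. For $0<\alpha\le1$, put $\beta=(1-\alpha)/\alpha$, and define

$$\nu_*(\alpha)=\begin{cases}\sqrt2,&\alpha=0,\\[1mm] \left(\dfrac{\sqrt{\beta^2+4\beta}-\beta}{2}\right)^{1/2},&0<\alpha\le\cos\dfrac\pi5,\\[3mm] \dfrac1{2\alpha},&\cos\dfrac\pi5\le\alpha\le1.\end{cases}\tag{3}$$

Under assumptions (A1)–(A6) of Section 3, our main findings are the following.

(i) For gradients of convex functions and $\alpha$-averaged mappings, convergence from every $\kappa_1>0$ is guaranteed exactly when $\nu\le\nu_*(\alpha)$.

(ii) For gradients, $U_n=I$ and $\nu>\sqrt2$, the critical value of $\kappa_1/\tau$ is $\max\{2,\nu^2/(\nu^2-2)\}$.

(iii) For $\sigma$-angle-bounded operators, $\sigma\ge1/4$, and nonexpansive mappings, the critical tolerance is $1/(2\sigma)$. For general inverse strongly monotone operators, no tolerance enlarges the critical value $2$ of $\kappa_1/\tau$.

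To our knowledge, the thresholds for $0<\alpha<1$ and the matching counterexamples are new.

Section 2 collects the tools, and Section 3 states the theorems and proves convergence. Section 4 constructs the counterexamples. Section 5 gives two applications.

## 2. Preliminaries

**Definition 1.** A mapping $K:H\to H$ is called

(i) *$\tau$-inverse strongly monotone* ($\tau$-ism), $\tau>0$, if $\langle Kx-Ky,x-y\rangle\ge\tau\|Kx-Ky\|^2$ for all $x,y$;

(ii) *$\sigma$-angle-bounded* [15], $\sigma>0$, if it is monotone and $\langle Kx-Kz,z-y\rangle\le\sigma\langle Kx-Ky,x-y\rangle$ for all $x,y,z$;

(iii) *$\alpha$-averaged*, $0\le\alpha\le1$, if $K=(1-\alpha)I+\alpha N$ with $N$ nonexpansive.

The values $\alpha=0,\frac12,1$ give the identity, the firmly nonexpansive mappings, and the nonexpansive mappings, respectively.

**Lemma 2** (see [16]).

(a) *A point $b\in C$ equals $P_Cx$ if and only if $\langle x-b,z-b\rangle\le0$ for all $z\in C$.*

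(b) *If $U$ is $\alpha$-averaged, $\alpha>0$, and $Up=p$, then $\|Ux-p\|^2+\beta\|Ux-x\|^2\le\|x-p\|^2$.*

(c) *For a differentiable convex $f:H\to\mathbb R$, the gradient $K=\nabla f$ is $1/\tau$-Lipschitz if and only if it is $\tau$-ism. In that case,*

$$f(x)\ge f(y)+\langle Ky,x-y\rangle+\tfrac\tau2\|Kx-Ky\|^2.$$

(d) *If $K$ is continuous and monotone, then $z\in C$ lies in $VI(C,K)$ if and only if $\langle Kx,z-x\rangle\le0$ for all $x\in C$.*

We also use Young's inequality in the following form: if $0<a<b$, there is $M$ such that $a\|x+y\|^2\le b\|x\|^2+M\|y\|^2$ for all $x,y$.

The next lemma is in the spirit of the Banach limit argument of Shioji and Takahashi [17].

**Lemma 3.** *Let $\theta_n\in(0,1)$, $n\ge m$, satisfy $\theta_n\to0$, $\sum\theta_n=\infty$ and $\sum|\theta_{n+1}-\theta_n|<\infty$. For a sequence $\{x_n\}$ of numbers or vectors, put*

$$\Pi_{n,N}=\prod_{k=n+1}^N(1-\theta_k),\qquad \mathcal M_N(x_n)=\sum_{n=m}^N\theta_n\Pi_{n,N}\,x_n.$$

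(a) *If $x_n\to x$, then $\mathcal M_N(x_n)\to x$.*

(b) *If $\{x_n\}$ is bounded, then $\mathcal M_N(x_{n+1}-x_n)\to0$.*

(c) *If $V_{n+1}\le(1-\theta_n)V_n+\theta_nx_n$ for $n\ge m$, then $\limsup V_N\le\limsup\mathcal M_N(x_n)$.*

*Proof.* For fixed $n$, we have $\Pi_{n,N}\to0$. The weights $\pi_n=\theta_n\Pi_{n,N}$ sum to $1-\Pi_{m-1,N}$, which gives (a). Next,

$$\pi_{n+1}-\pi_n=\Pi_{n+1,N}(\theta_{n+1}-\theta_n)+\theta_n\pi_{n+1}.$$

Dominated convergence and (a) show that $\sum_{m\le n<N}|\pi_{n+1}-\pi_n|\to0$. Also $\pi_m\to0$ and $\pi_N=\theta_N\to0$, so summation by parts gives (b). Finally, induction yields $V_{N+1}\le\Pi_{m-1,N}V_m+\mathcal M_N(x_n)$, which proves (c). ∎

The following is a strict form of the interpolation theorem of Taylor et al. [18], with the local behavior prescribed.

**Lemma 4.** *Let $0<\tau<1$. Suppose that finitely many triples $(z_i,k_i,f_i)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$ satisfy*

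$$f_j-f_i-\langle k_i,z_j-z_i\rangle>\tfrac\tau2\|k_j-k_i\|^2\qquad(i\ne j).\tag{4}$$

*Then there is a convex $f$ with $\tau$-ism gradient such that $\nabla f(z)=k_i+z-z_i$ near each $z_i$.*

*Proof.* Put $x_i=z_i-\tau k_i$ and $F_i=f_i-\frac\tau2\|k_i\|^2$. Then (4) reads $F_j>F_i+\langle k_i,x_j-x_i\rangle$. Let $\psi_r(x)$ equal $\|x\|^2/2$ for $\|x\|\le r$, and $r\|x\|-r^2/2$ otherwise. This function is convex, and $0\le\psi_r(x)\le r\|x\|$. Define

$$F(x)=\max_i\left\{F_i+\langle k_i,x-x_i\rangle+\frac{\psi_r(x-x_i)}{1-\tau}\right\}.$$

For small $r$, only the $i$th term is active near $x_i$. Hence $\nabla F(x_i+(1-\tau)u)=k_i+u$ for small $u$.

The Moreau envelope $f(z)=\min_x\{F(x)+\|x-z\|^2/(2\tau)\}$ is convex and has a $1/\tau$-Lipschitz gradient. Moreover, $\nabla f(x+\tau k)=k$ whenever $k\in\partial F(x)$ (see [16]). Therefore $\nabla f(z_i+u)=k_i+u$ for small $u$. ∎

## 3. Main Results

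We work under the following assumptions.

**(A1)** The mappings $U_n:H\to H$ are $\alpha$-averaged and converge pointwise to a mapping $U$ with $\operatorname{Fix}(U)=\bigcap_n\operatorname{Fix}(U_n)$.

**(A2)** $K:H\to H$ is $\tau$-ism.

**(A3)** $\Omega=\operatorname{Fix}(U)\cap VI(C,K)$ is nonempty.

**(A4)** $G$ is a bounded linear operator with $\langle Gx,x\rangle\ge\bar\rho\|x\|^2$, where $\bar\rho>0$.

**(A5)** $g:H\to H$ is a $t$-contraction, $\rho>0$, and $\mu=\bar\rho-\rho t>0$.

**(A6)** $\omega_n\in(0,1)$, $\omega_n\to0$, $\sum\omega_n=\infty$, $\sum|\omega_{n+1}-\omega_n|<\infty$, and $0<\varepsilon_n=o(\omega_n)$.

> **Algorithm 1** (the method of [1], with $\kappa_1$ and $\nu$ unrestricted).
>
> **Initialization:** Choose $\gamma,\kappa_1,\nu>0$ and $a_0,a_1\in H$. A quotient with zero denominator is read as $+\infty$.
>
> **Step 1:** With $\gamma_n=\min\{\varepsilon_n/\|a_n-a_{n-1}\|,\gamma\}$, put $c_n=a_n+\gamma_n(a_n-a_{n-1})$ and $b_n=P_C(c_n-\kappa_nKc_n)$.
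>
> **Step 2:** Put $a_{n+1}=\omega_n\rho g(a_n)+(I-\omega_nG)U_nb_n$, and obtain $\kappa_{n+1}$ from (2).

The set $\Omega$ is closed and convex, and $B=G-\rho g$ is Lipschitz and $\mu$-strongly monotone. Hence there is a unique $p\in\Omega$ with

$$\langle Bp,z-p\rangle\ge0\qquad(z\in\Omega).\tag{5}$$

*Remark 5.* The pointwise convergence in (A1) is weaker than the AKTT-condition used in [1]. The equality of fixed point sets is needed in [1] as well, where weak cluster points are identified.

*Remark 6.* For large $\kappa_1$, the mapping $P_C(I-\kappa_nK)$ need not be nonexpansive, however large $n$ is. The usual estimate of $\|a_{n+1}-a_n\|$ is then unavailable. We use weighted means instead.

Throughout, $M$ denotes a constant independent of $n$ that may change from line to line. We put $\lambda=\tau/\kappa_1$, $\Lambda=1+1/\lambda$, and

$$d_n=c_n-b_n,\qquad \Delta_n=\kappa_n(Kc_n-Kb_n),\qquad v_n=d_n-\Delta_n,$$

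$$y_n=U_nb_n,\qquad w_n=c_n-b_{n-1},\qquad e_n=\|c_n-a_n\|^2+\|a_{n+1}-y_n\|^2.$$

Since $K$ is $1/\tau$-Lipschitz, $\{\kappa_n\}$ is nonincreasing and bounded below by $\min\{\kappa_1,\nu\tau\}$. Thus $\kappa_{n+1}/\kappa_n\to1$, and

$$\|\Delta_n\|\le\nu_n\|d_n\|,\qquad \nu_n=\nu\kappa_n/\kappa_{n+1}\to\nu.\tag{6}$$

Also, $I-\kappa_nK$ is $\Lambda$-Lipschitz, and both $\|\Delta_n\|$ and $\|v_n\|$ are at most $\Lambda\|d_n\|$. Lemma 2(a) gives, for $x\in C$,

$$\kappa_n\langle Kc_n,b_n-x\rangle\le\langle d_n,b_n-x\rangle,\qquad \kappa_n\langle Kb_n,b_n-x\rangle\le\langle v_n,b_n-x\rangle.\tag{7}$$

Finally,

$$\|b_n-p\|^2=\|c_n-p\|^2-\|d_n\|^2-2\langle d_n,b_n-p\rangle.\tag{8}$$

We first reduce strong convergence to a single inequality.

**Lemma 7.** *Assume (A1)–(A6). Suppose that there are $\delta>0$ and numbers $E_n\ge0$ such that, for all large $n$,*

$$\|y_n-p\|^2+(1+\delta)E_{n+1}+\delta\|d_n\|^2\le\|c_n-p\|^2+E_n+Me_n.\tag{9}$$

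*Then $a_n\to p$.*

*Proof.* We begin with boundedness. Put $s_n=\|a_n-p\|$ and $q_n=Gy_n-\rho g(a_n)$, so that $a_{n+1}=y_n-\omega_nq_n$. We have $\|c_n-a_n\|\le\varepsilon_n$. Since $p=P_C(p-\kappa_nKp)$, we also have $\|y_n-p\|\le\|b_n-p\|\le\Lambda\|c_n-p\|$. Consequently, $\|y_n-p\|+\|q_n\|\le M(1+s_n)$, and

$$\|c_n-p\|^2+Me_n\le s_n^2+o(\omega_n)(1+s_n^2).$$

Let $r_n=-2\langle Bp,y_n-p\rangle$. From $q_n=G(y_n-p)-\rho(g(a_n)-g(p))+Bp$, we obtain

$$2\langle q_n,y_n-p\rangle\ge(2\bar\rho-\rho t)\|y_n-p\|^2-\rho ts_n^2-r_n.$$

With $\chi_n=1-(2\bar\rho-\rho t)\omega_n$, it follows that

$$s_{n+1}^2\le\chi_n\|y_n-p\|^2+\rho t\omega_ns_n^2+\omega_nr_n+o(\omega_n)(1+s_n^2).$$

For large $n$, we have $\chi_n\ge1/2$ and $\chi_n(1+\delta)\ge1$. Multiply (9) by $\chi_n$, add the last inequality, and set $V_n=s_n^2+E_n$. This gives

$$V_{n+1}+\tfrac\delta2\|d_n\|^2\le(1-2\mu\omega_n)V_n+\omega_nr_n+o(\omega_n)(1+V_n).$$

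Hence there are $m$ and $\zeta_n\to0$ such that, for $n\ge m$, we have $\mu\omega_n<1$ and

$$V_{n+1}+\tfrac\delta2\|d_n\|^2\le(1-\mu\omega_n)V_n+\omega_n(r_n+\zeta_n).\tag{10}$$

Since $r_n+\zeta_n\le\frac\mu2V_n+M$, we get $V_{n+1}\le\max\{V_n,2M/\mu\}$. Thus $\{V_n\}$ and all the iterates are bounded.

Now apply Lemma 3 with $\theta_n=\mu\omega_n$. By (10), $\frac\delta2\|d_n\|^2\le V_n-V_{n+1}+o(1)$. Therefore $\mathcal M_N(\|d_n\|^2)\to0$, and the Cauchy–Schwarz inequality gives $\mathcal M_N(\|d_n\|)\to0$. Moreover,

$$\|y_n-b_{n+1}\|\le M\omega_n+\varepsilon_{n+1}+\|d_{n+1}\|,$$

so Lemma 3(a),(b) yields $\mathcal M_N(\|y_n-b_{n+1}\|)\to0$.

Choose $N_k\to\infty$ such that $\mathcal M_{N_k}(r_n)\to\limsup_N\mathcal M_N(r_n)$ and $\mathcal M_{N_k}(b_n)\rightharpoonup z$. Then $z\in C$ and $\mathcal M_{N_k}(y_n)\rightharpoonup z$. We show that $z\in\Omega$.

For $x\in C$, monotonicity and (7) give $\langle Kx,b_n-x\rangle\le M\|d_n\|$, with $M$ depending on $x$. Taking means, we find $\langle Kx,z-x\rangle\le0$. By Lemma 2(d), $z\in VI(C,K)$.

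Next, $\|y_n-U_nz\|\le\|b_n-z\|$ implies

$$\|b_{n+1}-Uz\|^2\le\|b_n-z\|^2+M\big(\|y_n-b_{n+1}\|+\|U_nz-Uz\|\big).$$

Lemma 3(a),(b) therefore gives

$$\limsup_N\mathcal M_N\big(\|b_n-Uz\|^2-\|b_n-z\|^2\big)\le0.$$

The expression being averaged equals $\|z-Uz\|^2+2\langle b_n-z,z-Uz\rangle$, so its means tend to $\|z-Uz\|^2$ along $N_k$. Thus $Uz=z$, and $z\in\Omega$.

By (5), $\limsup_N\mathcal M_N(r_n)=-2\langle Bp,z-p\rangle\le0$. Now (10) and Lemma 3(c) give $V_n\to0$. ∎

For gradients, we need two more estimates.

**Lemma 8.** *Assume (A1)–(A6), and let $K=\nabla f$ with $f$ convex. Put $\phi=f-f(p)$, which is nonnegative on $C$. Then, for $n\ge2$,*

$$\|b_n-p\|^2+2\kappa_n\phi(b_n)\le\|c_n-p\|^2-\|d_n\|^2+2\langle\Delta_n,d_n\rangle-\lambda\|\Delta_n\|^2,\tag{11}$$

$$2\kappa_n\big(\phi(b_n)-\phi(b_{n-1})\big)\le2\langle v_n,w_n-d_n\rangle-\lambda\|\kappa_n(Kb_{n-1}-Kb_n)\|^2.\tag{12}$$

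*Proof.* Write $\phi(b_n)=[f(b_n)-f(c_n)]+[f(c_n)-f(p)]$. Lemma 2(c) gives

$$\phi(b_n)\le\langle Kc_n-Kb_n,d_n\rangle-\tfrac\tau2\|Kc_n-Kb_n\|^2+\langle Kc_n,b_n-p\rangle.$$

Multiply by $2\kappa_n$, and use (7), (8) and $\tau/\kappa_n\ge\lambda$ to obtain (11). Similarly,

$$f(b_n)-f(b_{n-1})\le\langle Kb_n,b_n-b_{n-1}\rangle-\tfrac\tau2\|Kb_{n-1}-Kb_n\|^2.$$

Since $b_{n-1}\in C$ and $b_n-b_{n-1}=w_n-d_n$, the second inequality in (7) gives (12). ∎

We can now state the main theorem. An *instance* is a choice of $H,C,K,\{U_n\},G,g,\kappa_1$ satisfying (A1)–(A5). Every negative assertion below holds for arbitrarily prescribed $\gamma,\rho>0$ and arbitrary sequences satisfying (A6).

**Theorem 9.** *Let $0\le\alpha\le1$.*

(i) *Assume (A1)–(A6), and let $K=\nabla f$ with $f$ convex. If $0<\nu\le\nu_*(\alpha)$, then $a_n\to p$ for all $\kappa_1>0$ and all $a_0,a_1$.*

(ii) *If $\nu>\nu_*(\alpha)$, there is an instance with $C=H=\mathbb R^3$, $K$ the gradient of a convex function, and $U_n=U$ linear and $\alpha$-averaged, for which $\{a_n\}$ approaches a nonconstant periodic sequence from a nonempty open set of initial pairs.*

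*Proof.* Part (ii) is proved in Examples 1 and 2. For (i), we verify (9). Write $\nu_*=\nu_*(\alpha)$.

*Case 1: $\alpha=1$.* The function $2s-1-\lambda s^2$ is negative on $[0,\frac12]$, and hence is at most some $-\delta<0$ on a slightly longer interval. By (6) and (11), inequality (9) holds with $E_n=0$.

*Case 2: $0<\alpha<1$.* We choose $j>0$ such that, with $A=j^2/\beta$ and

$$h(s)=1-2(1+j)(1-s)+A(1-s)^2,$$

we have

$$A\le1+j,\qquad h(\nu_*)=0.\tag{13}$$

If $\alpha\le\cos(\pi/5)$, then $\nu_*^4=\beta(1-\nu_*^2)$. Take $j=\nu_*^2/(1-\nu_*^2)$. Then $A=1+j$ and $h(s)=(1+j)s^2-j$, so (13) holds.

If $\alpha>\cos(\pi/5)$, then $\beta<\sqrt5-2$ and $1-\nu_*=(1-\beta)/2$. Take $j=2\beta/(1-\beta)$. Then $h(\nu_*)=1-(1+\beta)+\beta=0$. The condition $A\le1+j$ becomes $\beta^2+4\beta\le1$, which holds.

In both ranges, $h(s)=(A-1-2j)+2(1+j-A)s+As^2$ is strictly increasing for $s\ge0$. Thus $h(s)-\lambda s^2$ is negative on $[0,\nu_*]$, and is at most some $-2\delta_0<0$ on a slightly longer interval. Consider

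$$Q_n=-\|d_n\|^2+2\langle\Delta_n,d_n\rangle-2j\langle v_n,d_n\rangle+A\|v_n\|^2-\lambda\|\Delta_n\|^2.$$

Substituting $v_n=d_n-\Delta_n$ gives

$$Q_n=(A-1-2j)\|d_n\|^2+2(1+j-A)\langle\Delta_n,d_n\rangle+(A-\lambda)\|\Delta_n\|^2.$$

The middle coefficient is nonnegative. The Cauchy–Schwarz inequality and (6) therefore give $Q_n\le-2\delta_0\|d_n\|^2$ for large $n$.

Choose $0<\beta_1<\beta_2<\beta_3<\beta$ with $(j^2/\beta_1-A)\Lambda^2\le\delta_0$. Then

$$2j\langle v_n,w_n\rangle\le\beta_1\|w_n\|^2+A\|v_n\|^2+\delta_0\|d_n\|^2.$$

Add $j$ times (12) to (11), discarding the last term of (12). For large $n$, we obtain

$$\|b_n-p\|^2+2(1+j)\kappa_n\phi(b_n)+\delta_0\|d_n\|^2\le\|c_n-p\|^2+2j\kappa_n\phi(b_{n-1})+\beta_1\|w_n\|^2.$$

Young's inequality and Lemma 2(b) give

$$\beta_1\|w_n\|^2\le\beta_2\|a_n-b_{n-1}\|^2+Me_n,$$

$$\|y_n-p\|^2+\beta_3\|a_{n+1}-b_n\|^2\le\|b_n-p\|^2+Me_n.$$

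Hence (9) holds with

$$E_n=2j\kappa_n\phi(b_{n-1})+\beta_2\|a_n-b_{n-1}\|^2$$

and any $\delta\in(0,\delta_0]$ such that $(1+\delta)\beta_2\le\beta_3$ and $(1+\delta)j<1+j$.

*Case 3: $\alpha=0$.* Here $y_n=b_n$. We use only the condition

$$(1-\lambda)\nu^2<2,\tag{14}$$

which holds whenever $\nu\le\sqrt2$. By (6), there is $\eta\in(0,\frac14)$ such that $(1-\lambda)\|\Delta_n\|^2\le(2-4\eta)\|d_n\|^2$ for large $n$.

The vector $\kappa_n(Kb_{n-1}-Kb_n)$ lies within distance $\Lambda\|w_n\|$ of $\Delta_n$. Also, $-2\langle v_n,d_n\rangle=\|\Delta_n\|^2-\|v_n\|^2-\|d_n\|^2$. Thus (12) gives

$$\begin{aligned}2\kappa_n\big(\phi(b_n)-\phi(b_{n-1})\big)+\|v_n\|^2&\le(1-\lambda)\|\Delta_n\|^2-\|d_n\|^2+M\|d_n\|\|w_n\|\\&\le(1-3\eta)\|d_n\|^2+M\|w_n\|^2.\end{aligned}\tag{15}$$

Next we use the residual estimate familiar from [11, 12]. By (7) and Lemma 2(a),

$$b_{n-1}=P_C\Big(b_{n-1}-\kappa_nKb_{n-1}+\frac{\kappa_n}{\kappa_{n-1}}v_{n-1}\Big).$$

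Comparison with the definition of $b_n$ yields $\|d_n\|\le(\kappa_n/\kappa_{n-1})\|v_{n-1}\|+(1+\Lambda)\|w_n\|$. Hence, for large $n$,

$$(1-2\eta)\|d_n\|^2\le(1-\eta)\|v_{n-1}\|^2+M\|w_n\|^2.\tag{16}$$

The right side of (11) is at most $\|c_n-p\|^2+(2\Lambda-1)\|d_n\|^2$. Put $j=2\Lambda/\eta$, and add $j$ times the sum of (15) and (16) to (11). For some constant $M_0$, we obtain

$$\begin{aligned}&\|b_n-p\|^2+2(1+j)\kappa_n\phi(b_n)+j\|v_n\|^2+\|d_n\|^2\\&\qquad\le\|c_n-p\|^2+2j\kappa_n\phi(b_{n-1})+j(1-\eta)\|v_{n-1}\|^2+M_0\|w_n\|^2.\end{aligned}$$

Take

$$E_n=2j\kappa_n\phi(b_{n-1})+j(1-\eta)\|v_{n-1}\|^2+2M_0\|a_n-b_{n-1}\|^2.$$

Since $\|w_n\|^2\le2\|a_n-b_{n-1}\|^2+2e_n$ and $\|a_{n+1}-b_n\|^2\le e_n$, inequality (9) holds for small $\delta>0$. ∎

When $U_n=I$, we can also describe the tolerances above the threshold.

**Theorem 10.** *Let $\nu>\sqrt2$ and $T(\nu)=\max\{2,\nu^2/(\nu^2-2)\}$. Under (A1)–(A6), with $U_n=I$ and $K$ the gradient of a convex function, $a_n\to p$ whenever $\kappa_1/\tau<T(\nu)$. For every prescribed ratio $\kappa_1/\tau>T(\nu)$, convergence fails for some such instance in $\mathbb R^3$.*

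*Proof.* If $\kappa_1/\tau<\nu^2/(\nu^2-2)$, then (14) holds and Case 3 above applies. The case $\kappa_1<2\tau$ is Theorem 11(ii) below. Example 2 proves the last assertion. ∎

We turn to operators that need not be gradients.

**Theorem 11.** *Assume (A1)–(A6) with $\alpha=1$.*

(i) *If $K$ is $\sigma$-angle-bounded and $\nu<1/(2\sigma)$, then $a_n\to p$ for every $\kappa_1>0$. For each $\sigma\ge1/4$ and $\nu>1/(2\sigma)$, there is an instance in $\mathbb R^2$, with $K$ linear and $\sigma$-angle-bounded, that has an unbounded run.*

(ii) *If $\kappa_1<2\tau$, then $a_n\to p$ for every $\nu>0$. For each $\nu>0$ and each prescribed ratio $\kappa_1/\tau>2$, there is an instance in $\mathbb R^2$, with $K$ linear and $U_n=I$, that has an unbounded run.*

*Proof.* By (7) and $p\in VI(C,K)$,

$$-\langle d_n,b_n-p\rangle\le\kappa_n\langle Kc_n-Kp,p-b_n\rangle.$$

In (i), the right side is at most $\sigma\langle\Delta_n,d_n\rangle\le\sigma\nu_n\|d_n\|^2$. In (ii), it is at most

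$$\kappa_n\big(\|Kc_n-Kp\|\|d_n\|-\tau\|Kc_n-Kp\|^2\big)\le\frac{\kappa_1}{4\tau}\|d_n\|^2.$$

In either case, (8) gives (9) with $E_n=0$. The negative assertions are Examples 3 and 4. ∎

*Remark 12.*

(1) The positive part of Theorem 11(ii) is essentially the theorem of [1]. It is included for comparison.

(2) We have $\nu_*(\alpha)\to1$ as $\alpha\downarrow0$, whereas $\nu_*(0)=\sqrt2$. Thus even mappings with arbitrarily small $\alpha>0$ cost a fixed amount of tolerance.

(3) For gradients, the value $\nu=0.6$ used in the experiments of [1] guarantees convergence from every initial step size exactly when $\alpha\le5/6$.

## 4. Examples

In all the examples, $C=H$, $\kappa_1=1$, $g=0$, $G=\bar\rho I$ with $0<\bar\rho<1$, and $\Omega=\{0\}$. Interpolating a cycle is a known way to disprove convergence [19]. Our cycles must also withstand inertia and viscosity, which the following lemma ensures.

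**Lemma 13.** *Let $K$ be a $\tau$-ism gradient on $\mathbb R^3$, and let $U_n=U$ be linear. Suppose that periodic sequences $\{\hat c_n\}$ and $\{\hat b_n\}$ satisfy*

$$\hat c_{n+1}=U\hat b_n,\qquad x-Kx=\hat b_n\ \text{ for }x\text{ near }\hat c_n,\qquad \|K\hat c_n-K\hat b_n\|<\nu\|\hat c_n-\hat b_n\|.$$

*After a dilation of these data that preserves $\tau$, and for small $\bar\rho$, we have $a_n-\hat c_n\to0$ for all $a_0$ and all $a_1$ near $\hat c_1$.*

*Proof.* Choose $r>0$ such that $\|x-\hat c_n\|\le2r$ implies both $x-Kx=\hat b_n$ and $\|Kx-K\hat b_n\|<\nu\|x-\hat b_n\|$. Replacing $K$ by $x\mapsto SK(x/S)$ multiplies $r$ and both sequences by $S$. We may therefore assume $r\ge\sup\varepsilon_n$. Choose $\bar\rho$ with $\bar\rho\max\|\hat c_n\|\le r$.

Suppose that $\kappa_n=1$ and $\|a_n-\hat c_n\|\le r$. Then $\|c_n-\hat c_n\|\le2r$, so $b_n=\hat b_n$ and $\kappa_{n+1}=1$. Moreover, $a_{n+1}=(1-\bar\rho\omega_n)\hat c_{n+1}$, which lies within $r$ of $\hat c_{n+1}$. Induction completes the proof. ∎

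**Example 1** (a cycle of length two). Let $0<\alpha\le1$ and $\nu>\nu_*(\alpha)$. The mapping $U=\operatorname{diag}(1,1-2\alpha,1)$ is $\alpha$-averaged. Put $\ell=1/(2\alpha)=(1+\beta)/2$, and choose

$$0<s<\min\{1,\ell\},\qquad w=\sqrt{2(\ell-s)},\qquad0<\xi<\frac{1-s}3,\qquad R=\frac{\ell+1}{\xi}.$$

Consider the following five triples.

| Point $z$ | Vector $k_z$ | Value $f_z$ |
|---|---|---|
| $0$ | $0$ | $0$ |
| $b^\pm=(\pm w/2,\,-\ell,\,R)$ | $(\pm\xi,\,1-s-3\xi,\,\xi)$ | $\xi$ |
| $c^\pm=(\pm w/2,\,1-\ell,\,R)$ | $(\pm w,\,1,\,0)$ | $1-s-\xi$ |

The gaps $f_{z'}-f_z-\langle k_z,z'-z\rangle$ are listed below. The remaining ones follow by reflecting the first coordinate.

| | $z'=0$ | $z'=b^+$ | $z'=b^-$ | $z'=c^+$ | $z'=c^-$ |
|---|---|---|---|---|---|
| $z=0$ | | $\xi$ | $\xi$ | $1-s-\xi$ | $1-s-\xi$ |
| $z=b^+$ | $>1-\xi$ | | $\xi w$ | $\xi$ | $\xi+\xi w$ |
| $z=c^+$ | $\xi$ | $s+2\xi$ | $s+2\xi+w^2$ | | $w^2$ |

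All the gaps are positive, so (4) holds for small $\tau$. Let $K=\nabla f$ be given by Lemma 4. Since $Kx=x$ near $0$, the origin is the only minimizer of $f$. Near $c^\pm$ we have $x-Kx=b^\mp$, while $Ub^\mp=c^\mp$. Thus $c^+,b^-,c^-,b^+$ form a cycle. As $\xi\to0$,

$$\frac{\|Kc^\pm-Kb^\mp\|^2}{\|c^\pm-b^\mp\|^2}=\frac{(w+\xi)^2+(s+3\xi)^2+\xi^2}{w^2+1}\longrightarrow\Phi(s):=1-\frac{1-s^2}{\beta+2-2s}.$$

If $\alpha\ge\cos(\pi/5)$, then $\ell<1$, and $\Phi(s)\to\ell^2=\nu_*^2$ as $s\uparrow\ell$.

If $\alpha<\cos(\pi/5)$, take $s=1-\nu_*^2$, so that $\beta=(1-s)^2/s$. The right side decreases on $(0,1)$ and equals $\sqrt5-2$ at $(\sqrt5-1)/2$. Since $\beta>\sqrt5-2$, we get $s<(\sqrt5-1)/2<\ell$, so this choice is allowed. It gives $1-s^2=s(\beta+2-2s)$, and hence $\Phi(s)=1-s=\nu_*^2$.

In both ranges, $s$ and then $\xi$ can be chosen so that the displayed quotient is below $\nu^2$. Lemma 13 proves Theorem 9(ii) for $\alpha>0$.

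**Example 2** (a cycle of length four). Let $U=I$, $\nu>\sqrt2$, and $0<\tau<1/T(\nu)=\min\{\frac12,1-2/\nu^2\}$. Choose $q>0$ with

$$\tau<\frac{2q}{1+4q}<1-\frac2{\nu^2}.\tag{17}$$

Put

$$z_n=\Big(\cos\frac{n\pi}2,\ \sin\frac{n\pi}2,\ (-1)^n\sqrt q\Big),\qquad k_n=z_n-z_{n+1},\qquad f_n=\frac{1+2q}2.$$

To these four triples, adjoin the origin with vector $0$ and value $0$. For $i=1,2,3$, respectively,

$$\langle k_n,z_n-z_{n+i}\rangle=2+4q,\ \ 2,\ \ 4q,\qquad \|k_n-k_{n+i}\|^2=4+16q,\ \ 8,\ \ 4+16q.$$

Also, $\langle k_n,z_n\rangle=1+2q$ and $\|k_n\|^2=2+4q$. The first inequality in (17) therefore gives (4), including the pairs that involve the origin. The second gives

$$\frac{\|k_n-k_{n+1}\|^2}{\|k_n\|^2}=\frac{2+8q}{1+2q}<\nu^2.$$

Apply Lemmas 4 and 13 with $\hat c_n=z_n$ and $\hat b_n=z_{n+1}$. This completes the proofs of Theorems 9 and 10.

The same cycle is an exact orbit of gradient descent with rule (2). Hence the constant $\sqrt2$ is optimal even without inertia and viscosity.

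**Example 3** (angle-bounded operators). Let $\sigma\ge1/4$ and $1/(2\sigma)<\ell<\nu$. Put $\theta=\sqrt{4\sigma-1}$ and $D=\operatorname{diag}(\sqrt\ell,\xi)$, where $\xi>0$. Let $J$ be the rotation of $\mathbb R^2$ through a right angle, and define

$$K=D(I+\theta J)D.$$

This operator is linear and strongly monotone, hence ism. With $X=D(x-z)$ and $Y=D(x-y)$,

$$\begin{aligned}\langle Kx-Kz,z-y\rangle&=\langle(I+\theta J)X,Y-X\rangle\\&\le2\sqrt\sigma\,\|X\|\|Y\|-\|X\|^2\le\sigma\|Y\|^2=\sigma\langle Kx-Ky,x-y\rangle.\end{aligned}$$

So $K$ is $\sigma$-angle-bounded. Let $e=(1,0)$, $c=K^{-1}e$ and $b=c-e$. For small $\xi$, we have $\|Ke\|<\nu$. Moreover, $\langle c,e\rangle=1/(4\sigma\ell)<1/2$, so $\chi=\|b\|/\|c\|>1$.

Let $U$ be the rotation with $Ub=\chi c$. Choose $\bar\rho$ with $(1-\bar\rho)\chi>1$, and start from $a_0=a_1=c$. Suppose that $\kappa_n=1$, $a_{n-1}=t_{n-1}c$ and $a_n=t_nc$, with $t_n\ge t_{n-1}>0$. Then $c_n=t'c$ and $b_n=t'b$ for some $t'\ge t_n$. Hence $\kappa_{n+1}=1$ and $a_{n+1}=t_{n+1}c$, with $t_{n+1}\ge(1-\bar\rho)\chi t_n$. Thus $\|a_n\|\to\infty$.

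**Example 4** (general ism operators). Let $\nu>0$, $0<\tau<1/2$ and $U=I$. Identify $\mathbb R^2$ with $\mathbb C$, and put $Kx=\zeta x$, where

$$|\zeta|=r\in(0,\min\{\nu,1\}),\qquad\operatorname{Re}\zeta=\tau r^2.$$

Then $K$ is $\tau$-ism, $\kappa_n=1$ for all $n$, and $|1-\zeta|^2=1+(1-2\tau)r^2>1$. For small $\bar\rho$, we have $\chi=(1-\bar\rho)|1-\zeta|>1$, and

$$|a_{n+1}|\ge\chi\Big(|a_n|-\sup_k\varepsilon_k\Big).$$

Hence $|a_n|\to\infty$ whenever $|a_1|$ is large enough.

## 5. Applications

### 5.1. Application to Convex Minimization Problems

Let $f:H\to\mathbb R$ be convex with a Lipschitz gradient. We seek a minimizer of $f$ over $C$ that also lies in a second closed convex set $D$, using only the separate projections $P_C$ and $P_D$.

**Theorem 14.** *Assume (A4)–(A6), and let $\Omega=D\cap\operatorname{argmin}_Cf$ be nonempty. If*

$$0<\nu\le\Big(\frac{\sqrt5-1}2\Big)^{1/2}=0.786\ldots,$$

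*then Algorithm 1 with $K=\nabla f$ and $U_n=P_D$ converges strongly to the solution of (5) for every $\kappa_1>0$. The constant cannot be increased, even when $D$ is a plane in $\mathbb R^3$.*

*Proof.* Projections are $\frac12$-averaged, so Theorem 9(i) applies with $\beta=1$. For $\alpha=\frac12$, the mapping $U$ in Example 1 is the orthogonal projection onto a plane. ∎

### 5.2. Application to Signal Processing Problems

To recover a sparse signal from an observation $u$ and a nonzero sensing matrix $P$, one minimizes $\frac12\|Px-u\|^2$ over $C=\{x:\|x\|_1\le l\}$. This is (1) with $Kx=P^T(Px-u)$. Additional prior information may be imposed through the mappings $U_n$.

**Theorem 15.** *For this $K$ and $C$, assume (A1) with $\alpha=1$, and (A3)–(A6). If $0<\nu<2$, then $a_n\to p$ for every $\kappa_1>0$.*

*Proof.* The operator $K$ is $\|P\|^{-2}$-ism. With $X=P(x-z)$ and $Y=P(x-y)$,

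$$\langle Kx-Kz,z-y\rangle=\langle X,Y-X\rangle\le\tfrac14\|Y\|^2=\tfrac14\langle Kx-Ky,x-y\rangle.$$

Apply Theorem 11(i) with $\sigma=1/4$. ∎

Thus, in the signal recovery problem of [1], no estimate of $\|P\|$ is needed.

## 6. Conclusion

For gradients of smooth convex functions and $\alpha$-averaged mappings satisfying our standing assumptions, the secant rule replaces knowledge of $\tau$ exactly when $\nu\le\nu_*(\alpha)$. For general inverse strongly monotone operators, it never does. We have not decided the boundary cases in Theorems 10 and 11. A further question is the exact tolerance for the class in which $K$ is $\sigma$-angle-bounded and the mappings are $\alpha$-averaged with $\alpha<1$.
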